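# Singleton Reduction Is NP-Hard to Approximate Within $L^{1-\varepsilon}$, Even If Nearly All Transactions May Remain Singletons

Claude

*Autonomous unpublished manuscript*

***Abstract*— A misuse detector that estimates frequencies from a small sample must first discard attributes, so that few transactions are unique (singletons). Helman and Liepins proved that making this choice optimally is NP-hard. We prove that it remains NP-hard when both objectives are relaxed almost completely. Let a database have $D$ transactions over $L$ binary attributes. For every fixed $\varepsilon>0$, it is NP-hard to tell whether some $L^{1-\varepsilon}$ attributes leave no singleton, or every $L^{\varepsilon}$ attributes leave at least $(1-\varepsilon)D$ singletons. Unless NP has quasi-polynomial algorithms, the problem stays intractable when, in the first case, only $L/\log L$ attributes need be discarded. We also consider detectors that act on projected sample frequencies, with misuse modeled as a noisy copy of normal activity. It is NP-hard to tell whether one such detector has error near zero, or all are nearly as bad as a detector that ignores the transaction.**

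***Index Terms*— Anomaly detection, attribute selection, audit trail analysis, hardness of approximation, randomness extractors.**

## I. Introduction

Helman and Liepins [9] identified two limits on statistical misuse detection. The first is informational. If normal and misuse transactions have densities $n$ and $m$, and a transaction is normal with probability $\lambda$, then every binary detector has symmetric error (probability of misclassification) at least

$$\sum_x \min\{\lambda n(x),(1-\lambda)m(x)\}. \tag{1}$$

The second is computational. To estimate $n$ from a modest sample, one projects onto a set of attributes that is large but leaves few singletons. They proved that the resulting *Singleton Reduction Problem* (SRP) is NP-complete [9, Theorem 3], and recommended heuristics.

NP-completeness leaves room for a heuristic with a useful guarantee, such as keeping half as many attributes as possible while making 1% of the transactions singletons. The goal of this paper is to determine whether any such guarantee exists.

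### A. Singleton Reduction: Background and Earlier Work

The reduction in [9] starts from the balanced biclique problem and uses an unbounded number of attribute values. It can be combined with later inapproximability results for bicliques. Khot [10] obtained a small polynomial gap, assuming that NP has no randomized subexponential algorithms. Manurangsi [13] obtained a nearly linear gap, assuming the Small Set Expansion Hypothesis and NP $\not\subseteq$ BPP. See [14] for a recent account.

That route gives conditional gaps in the number of *nonsingletons*, but says little about the number of singletons. When the two sides of the graph have equal size, every nonempty projection in the reduction leaves at least half of the transactions singletons.

The same selection problem arises in data privacy. A table is *$k$-anonymous* if each row occurs at least $k$ times. Meyerson and Williams [15] showed that achieving this by deleting the fewest attributes is NP-hard for $k>2$. Motwani and Xu [16] studied keeping as many attributes as possible under a bound on the ratio of distinct rows to all rows. Zhang *et al.* [18] gave heuristics for a relaxed condition. We know of no earlier result that separates "no singletons" from "nearly all singletons" with a polynomial gap in the number of attributes.

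### B. An Overview of the Results

All reductions below are deterministic and produce binary attributes.

1) For every fixed $\varepsilon>0$, it is NP-hard to distinguish databases in which some $L^{1-\varepsilon}$ attributes leave no singleton from those in which every $L^\varepsilon$ attributes leave at least $(1-\varepsilon)D$ (Theorem 1). Both gaps are optimal up to $\varepsilon$, since keeping one attribute loses a factor of at most $L$, and there are at most $D$ singletons.

2) Unless NP has quasi-polynomial algorithms, no polynomial-time algorithm makes the distinction even when the two sizes are $(1-1/\log L)L$ and $2^{(\log L)^\varepsilon}$ (Theorem 2). In these instances $D$ may be quasi-polynomial in $L$.

3) For detectors based on projected sample frequencies, under a bit-flipping misuse model, it is NP-hard to distinguish error at most $\varepsilon$ from error at least $(1-\varepsilon)\min\{\lambda,1-\lambda\}$. This holds even when the bound (1) is at most $\varepsilon$ (Theorem 3).

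Several ingredients are borrowed. Decoding short lists of labels in a two-prover game is standard [12]. Our encoding of such a game resembles the one used for monotone satisfiability [6]. Amplifying a gap to $L^{1-\varepsilon}$ with extractors follows Zuckerman's treatment of cliques [19]. We combine these with blocks of transactions that become unique all at once, and with a nonmalleable extractor that lets binary attributes tell the blocks apart.

Section II gives the definitions and the cited results. Section III constructs and analyzes the database. Section IV derives the limits on singleton reduction, and Section V the consequence for detection.

## II. Selection Objectives and Tools

### A. Projections and Singletons

A database $DB$ is a list of $D$ transactions over $L$ attributes. For a set $A$ of attributes, two transactions are in the same *class* if they agree on $A$. A *singleton* is a transaction that is alone in its class, and $s(A)$ denotes the number of singletons. Enlarging $A$ cannot decrease $s(A)$. SRP asks, given $K$ and $s$, whether some $A$ has $|A|\ge K$ and $s(A)\le s$.

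Logarithms are to base 2, and $[Y]=\{1,\dots,Y\}$.

### B. Games and Extractors

*Definition 1:* A *game* with $q$ labels is a bipartite multigraph $(U,U',E)$ with a map $\pi_e:\mathbb Z_q\to\mathbb Z_q$ for each edge. A labeling $\omega$ of the vertices *satisfies* $e=(u,u')$ if $\pi_e(\omega(u))=\omega(u')$. The *value* of the game is the largest fraction of edges satisfied by one labeling.

Taking disjoint copies of a game does not change its value. The PCP theorem [2], [3] and parallel repetition [17] give the following.

*Fact 1:* There is a constant $0<\gamma<1$ with this property. From a 3CNF formula of size $\nu$ and an integer $r\ge1$, one can build in time $\nu^{O(r)}$ a game with $q=7^r$ labels. Its value is 1 if the formula is satisfiable and at most $q^{-4\gamma}$ otherwise.

*Definition 2:* Let $\mathrm{Ext}$ map a string $a\in\{0,1\}^\ell$ and a *seed* $y\in[Y]$ to a bit string of fixed length. Let $a$ be uniform on an arbitrary set of at least $2^k$ strings, and let $W$ be an independent uniform string of the output length.

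1) $\mathrm{Ext}$ is a *strong $(k,\xi)$-extractor* if the statistical distance between $\mathrm{Ext}(a,y)$ and $W$, averaged over $y$, is always at most $\xi$.

2) It is a *nonmalleable $(k,\xi)$-extractor* [7] if, for every map $f:[Y]\to[Y]$ without fixed points, the same bound holds for the distance between
$$(\mathrm{Ext}(a,y),\mathrm{Ext}(a,f(y)))\quad\text{and}\quad(W,\mathrm{Ext}(a,f(y))).$$

The second property implies the first, and both survive truncation of the output. The extractors cited below are computable in time polynomial in $\ell$.

*Fact 2* (Zuckerman [19]): For all constants $\tau,\xi\in(0,1)$ there is a constant $K_0$ such that, for all large $\ell$, there is a strong $(\tau\ell,\xi)$-extractor with at most $K_0\ell$ seeds and at least $\tau\ell/2$ output bits.

*Fact 3* (Li [11, Theorem 1.10]): There is a constant $C_0$ such that, whenever $d\le k\le\ell$ and $\xi=\ell\,2^{-d/C_0}<1$, there is a nonmalleable $(k,\xi)$-extractor with $2^d$ seeds and $\lfloor k/4\rfloor$ output bits.

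Li states the hypotheses as $d=C_0\log(\ell/\xi)$ and $k\ge C_0\log(d/\xi)$; the latter follows from $d\le k\le\ell$. Explicit nonmalleable extractors for low entropy rates were first constructed in [4].

## III. Constructing a Hard Audit Trail

*Example 3.1:* Consider a block of $2^q$ transactions, one for each $x\in\{0,1\}^q$, and suppose that each attribute reports one coordinate of $x$. If the selected attributes miss a coordinate, the block has no singleton. Otherwise it consists entirely of singletons. □

We attach such blocks to the edges of a game, with one coordinate for each way of satisfying the edge. Selecting an attribute rules out a few labels. A satisfying labeling survives many attributes. In a game of small value, any moderately large set of attributes rules out every way of satisfying most edges.

### A. The Construction

Fix a game with $q$ labels, a number $0<\delta<1$, and an integer $z\ge1$. Put $w=\lceil q^{1-\gamma}\rceil$.

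*Linear forms.* We use a list $R$ of linear forms on $\mathbb F_2^{qz}$, with $|R|\le16q^2z^2$, such that

$$\text{for each }x\ne0,\text{ at least a quarter of the }\rho\in R\text{ have }\rho(x)=1. \tag{2}$$

It is obtained as in [1]. Take a field of characteristic 2 whose order lies between $2qz$ and $4qz$. Let $p_x$ be the polynomial of degree less than $qz$ with coefficient vector $x$. For each pair $\alpha,\beta$ of field elements, viewed as bit vectors, include the form $x\mapsto\langle\beta,p_x(\alpha)\rangle$. If $x\neq0$, then $p_x(\alpha)\ne0$ for at least half of the $\alpha$, which gives (2).

*Probes.* A *probe* is a tuple $(e,v,\sigma,\rho)$, where $e\in E$, $v$ is an endpoint of $e$, $\sigma\in\mathbb Z_q$, and $\rho\in R$. The edge serves only to weight $v$ by its degree. The set $P$ of probes has size $2|E|q|R|$. Put $h=\lceil\log|P|\rceil$. Fix a surjection $\varphi:\mathbb F_{2^h}\to P$ and distinct elements $\theta_1,\dots,\theta_w\in\mathbb F_{2^h}$.

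*Requirements.* The remaining parameters $\ell,k,Y,g,\kappa$ are chosen in Section IV. We call the elements of $T=[Y]\times[w]$ *channels*, put $d=\lceil\log(|T||E|)\rceil$, and require the following.

- (R1) $q^{2\gamma}\ge2^{10}\delta^{-5}$.
- (R2) No vertex lies on more than $\delta|E|/20$ edges.
- (R3) $\mathrm{Ext}:\{0,1\}^\ell\times[Y]\to\{0,1\}^{2h}$ is a strong $(k,\delta/2)$-extractor.
- (R4) $\mathrm{NM}:\{0,1\}^\ell\times\{0,1\}^d\to\{0,1\}$ is a nonmalleable $(k,\delta/4)$-extractor.
- (R5) The channels are partitioned into $g$ groups, each of size at most $\kappa<q$.

*Attributes.* The attributes are the pairs $(a,j)\in\{0,1\}^\ell\times\mathbb Z_q^g$, so $L=2^\ell q^g$. Each attribute *issues* one probe in each channel $t=(y,p)$. To find it, read $\mathrm{Ext}(a,y)$ as a pair $(\alpha,\beta)\in\mathbb F_{2^h}^2$ and take the probe $\varphi(\alpha+\beta\theta_p)$. Then add to its label the coordinate of $j$ that belongs to the group of $t$. We call $j$ the *shift*.

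*Transactions.* The transactions are the pairs $(b,x)$, where $b\in\{0,1\}^d$ is the *block* and $x=(x_i)_{i\in\mathbb Z_q}$ consists of $q$ *coordinates* $x_i\in\mathbb F_2^z$. Thus $D=2^{d+qz}$.

Give each block a *type* $(t,e)\in T\times E$, so that each type has one or two blocks. Any set of types then accounts for at most twice as large a fraction of the blocks as of the types.

*Values.* For an edge $e=(u,u')$, a vertex $v$, and a label $\sigma$, put

$$F(e,v,\sigma)=\begin{cases}\{\sigma\}&\text{if }v=u,\\ \pi_e^{-1}(\sigma)&\text{if }v=u',\\ \emptyset&\text{otherwise.}\end{cases}$$

Let $x^F$ be $x$ with the coordinates outside $F$ set to zero. Suppose that block $b$ has type $(t,e)$ and that attribute $(a,j)$ issues $(e',v,\sigma,\rho)$ in channel $t$. The value of this attribute on transaction $(b,x)$ is the bit

$$\mathrm{NM}(a,b)\oplus\rho\big(x^{F(e,v,\sigma)}\big). \tag{3}$$

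Given the game, the database can be written down in time polynomial in $DL$.

### B. Satisfiable Games

*Lemma 1:* If the game has value 1, there is a set $A$ of at least $2^\ell(q-\kappa)^g$ attributes under which every class has at least $2^z$ members.

*Proof:* Let $\omega$ satisfy every edge. Let $A$ consist of the attributes all of whose probes $(e',v,\sigma,\rho)$ have $\sigma\ne\omega(v)$. For fixed $a$, each channel excludes exactly one value of one coordinate of $j$. By (R5), at least $(q-\kappa)^g$ shifts remain.

Consider a block whose edge is $e=(u,u')$. If $\sigma\ne\omega(v)$, then $\omega(u)\notin F(e,v,\sigma)$. For $v=u'$ this holds because $\pi_e(\omega(u))=\omega(u')$, and the other cases are immediate. So within this block no attribute of $A$ depends on the coordinate $x_{\omega(u)}$. Varying that coordinate gives $2^z$ transactions in the same class. □

### C. Games of Small Value

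For the rest of this section the game has value at most $q^{-4\gamma}$. Fix a shift $j$ and a set $X\subseteq\{0,1\}^\ell$ with $|X|\ge2^k$. Lemmas 2–4 concern only the attributes in $X\times\{j\}$. Two transactions are *separated* if one of these attributes takes different values on them.

Put $\eta=4/(\delta w)$. A channel is *thin* if more than $\eta|P|$ probes are issued in it by none of these attributes. The next proof uses pairwise independent sampling [5].

*Lemma 2:* At most a fraction $2\delta$ of the channels are thin.

*Proof:* Let $a$ be uniform on $X$. By (R3) and Markov's inequality, $\mathrm{Ext}(a,y)$ is within distance $1/2$ of uniform for all but a fraction $\delta$ of the seeds. Fix such a seed $y$. Then $\mathrm{Ext}(X,y)$ contains at least half of all pairs $(\alpha,\beta)$. It suffices to show that fewer than $\delta w$ of the channels $(y,p)$ are thin.

Suppose otherwise. For each thin channel $(y,p)$, let $Z_p$ be the set of field elements whose image under $\varphi$, after shifting, is not issued in that channel. Shifting permutes $P$ and $\varphi$ is onto, so
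$$|Z_p|>\eta|P|>\eta 2^h/2 .$$

Choose $(\alpha,\beta)$ uniformly, and count the thin channels $(y,p)$ with $\alpha+\beta\theta_p\in Z_p$. The elements $\alpha+\beta\theta_p$ are uniform and pairwise independent. The count therefore has mean $\mu>\delta w\eta/2=2$ and variance at most $\mu$. By Chebyshev's inequality it is zero with probability at most $1/\mu<1/2$. But it is zero for every pair in $\mathrm{Ext}(X,y)$, a contradiction. □

*Lemma 3:* In all but a fraction $8\delta$ of the blocks, every two transactions of the block are separated.

*Proof:* Fix a channel $t$ that is not thin. Call a label $\sigma$ *exposed* at a vertex $v$ if more than three quarters of the entries of $R$ occur in probes issued in $t$ with vertex $v$ and label $\sigma$. Let $\Lambda(v)$ be the set of labels not exposed at $v$.

For each edge $e$, endpoint $v$, and $\sigma\in\Lambda(v)$, at least $|R|/4$ probes $(e,v,\sigma,\rho)$ are not issued in $t$. Hence

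$$\frac1{|E|}\sum_{e=(u,u')}\big(|\Lambda(u)|+|\Lambda(u')|\big)\le\frac{4\eta|P|}{|R||E|}=8\eta q\le\frac{32q^\gamma}{\delta}.$$

Put $H=32q^\gamma/\delta^2$. At most a fraction $\delta$ of the edges have $|\Lambda(u)|+|\Lambda(u')|>H$.

Call $e=(u,u')$ *open* if some $i\in\Lambda(u)$ has $\pi_e(i)\in\Lambda(u')$. Label each vertex $v$ independently and uniformly from $\Lambda(v)$, or arbitrarily if that set is empty. An open edge with $|\Lambda(u)|+|\Lambda(u')|\le H$ is satisfied with probability at least $H^{-2}$. By (R1), such edges form a fraction at most
$$H^2q^{-4\gamma}=2^{10}\delta^{-4}q^{-2\gamma}\le\delta .$$
So at most a fraction $2\delta$ of the edges are open.

Now let $b$ have type $(t,e)$ with $e$ not open, and let $x$ and $x'$ differ in coordinate $i$. Either $i$ is exposed at $u$, or $\pi_e(i)$ is exposed at $u'$. In both cases there is a label $\sigma$ exposed at a vertex $v$ such that $F=F(e,v,\sigma)$ contains $i$. Thus $(x+x')^F\ne0$. By (2), some probe issued in $t$ with vertex $v$ and label $\sigma$ has $\rho((x+x')^F)=1$. By (3), the attribute issuing it separates $(b,x)$ from $(b,x')$.

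By Lemma 2, the types with a thin channel or an open edge form a fraction at most $4\delta$. They account for at most a fraction $8\delta$ of the blocks. □

It remains to separate different blocks. Choosing a look-alike for each block defines a map without fixed points, which is the situation that nonmalleability addresses.

*Lemma 4:* After removal of at most a fraction $2\delta$ of the blocks, every two transactions from different remaining blocks are separated.

*Proof:* Say that $a\in X$ *touches* a block of type $(t,e)$ if the probe issued by $(a,j)$ in channel $t$ has its vertex on $e$. By (R2), each $a$ touches at most a fraction $\delta/10$ of the blocks. By Markov's inequality, at most a fraction $\delta$ of the blocks are touched by more than a tenth of $X$. Remove them.

Call a block $b$ *confusable* if some $b'\ne b$ has
$$\Pr_{a\in X}\{\mathrm{NM}(a,b)\ne\mathrm{NM}(a,b')\}\le1/4 .$$
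Let $f(b)$ be such a $b'$ when $b$ is confusable, and any block other than $b$ when it is not. An independent uniform bit differs from $\mathrm{NM}(a,f(b))$ with probability $1/2$. So the distance in Definition 2(2) is at least $1/4$ at each confusable $b$. By (R4), at most a fraction $\delta$ of the blocks are confusable. Remove these too.

Let $b\ne b'$ be remaining blocks. More than a quarter of the $a\in X$ have $\mathrm{NM}(a,b)\ne\mathrm{NM}(a,b')$, and at most a fifth touch $b$ or $b'$. Some $a$ therefore has differing bits and touches neither block. For this $a$ the second term of (3) vanishes on both blocks, so $(a,j)$ separates every $(b,x)$ from every $(b',x')$. □

*Lemma 5:* If the game has value at most $q^{-4\gamma}$, every set $A$ of at least $2^kq^g$ attributes has $s(A)\ge(1-20\delta)D$.

*Proof:* There are $q^g$ shifts, so $A$ contains a set $X\times\{j\}$ with $|X|\ge2^k$. Call a transaction *bad* if its block is exceptional in Lemma 3 or removed in Lemma 4. At most $10\delta D$ transactions are bad.

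Each class under $A$ contains at most one transaction that is not bad. In a class with two or more members, at least half are therefore bad. So there are at most $20\delta D$ nonsingletons. □

## IV. Limits on Singleton Reduction

### A. The NP-Hardness Result

*Theorem 1:* For every $0<\varepsilon<1$ there is a constant $0<c<1$ such that it is NP-hard to distinguish the following two cases, for databases with binary attributes and $2\le D\le L^\varepsilon$.

YES: There is a set $A$ with $|A|\ge L^{1-\varepsilon}$ under which every class has at least $D^c$ members. In particular, $s(A)=0$.

NO: Every set $A$ with $|A|\ge L^\varepsilon$ has $s(A)\ge(1-\varepsilon)D$.

*Proof:* Put $\delta=\varepsilon/20$. Let $K_0$ be the constant of Fact 2 for $\tau=\varepsilon/2$ and $\xi=\delta/2$. Choose a constant $q=7^r$ so large that (R1) holds and

$$\frac{K_0\,w\log q}{q-1}\le\frac\varepsilon4. \tag{4}$$

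This is possible because $w\le2q^{1-\gamma}$ and $K_0$ does not depend on $q$.

Given a formula of sufficiently large size $\nu$, take $\nu$ disjoint copies of the game of Fact 1. Then (R2) holds and $\nu\le|E|\le\nu^{O(1)}$. Set

$$z=\lceil\log|E|\rceil,\qquad \ell=\lceil8qz/\varepsilon\rceil,\qquad k=\varepsilon\ell/2 .$$

Take $\mathrm{Ext}$ from Fact 2, so that $Y\le K_0\ell$. Both $h$ and $d$ equal $z+O(\log z)$, and hence are at most $2z$. The extractor has at least $\varepsilon\ell/4\ge2qz\ge2h$ output bits, which gives (R3). We have $d\le k\le\ell$, and $\ell2^{-d/C_0}\le\ell|E|^{-1/C_0}$ tends to zero. So Fact 3 gives (R4).

For (R5), take $\kappa=q-1$ and $g=\lceil Yw/(q-1)\rceil$. By (4),
$$g\log q\le\varepsilon\ell/4+\log q\le\varepsilon\ell/2 .$$
Consequently

$$2^\ell\le L\le2^{(1+\varepsilon/2)\ell},\qquad \nu\le D\le2^{(q+2)z}\le2^{\varepsilon\ell}\le L^\varepsilon .$$

Since $\ell=O(\log\nu)$, the reduction runs in polynomial time.

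If the formula is satisfiable, Lemma 1 gives at least $2^\ell\ge L^{1-\varepsilon}$ attributes whose classes have size at least $2^z\ge D^c$, where $c=1/(q+2)$. If it is not, Lemma 5 applies to every set of at least $L^\varepsilon$ attributes, because $2^kq^g\le2^{\varepsilon\ell}\le L^\varepsilon$. □

*Corollary 1:* Fix $0<\varepsilon<1$. Unless P = NP, none of the following can be done in polynomial time, even for binary attributes.

a) Given $K$ such that some $K$ attributes leave no singleton, find at least $K/L^{1-\varepsilon}$ attributes that leave at most $(1-\varepsilon)D$ singletons.

b) For a fixed $k\ge2$, approximate within $L^{1-\varepsilon}$ the largest number of attributes whose projection is $k$-anonymous.

c) For a fixed $0<\beta<1$, approximate within $L^{1-\varepsilon}$ the largest number of attributes whose projection has at most $\beta D$ classes.

*Proof:* Apply Theorem 1 with a constant $\varepsilon'\le\varepsilon/2$, taking also $\varepsilon'<1-\beta$ for c). For a), put $K=\lceil L^{1-\varepsilon'}\rceil$. A set of the required kind can be verified in polynomial time, and none exists in the NO case. For b) and c), on large instances, the optimum is at least $L^{1-\varepsilon'}$ in the YES case and less than $L^{\varepsilon'}$ in the NO case. □

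Merging the two values of a binary attribute is the same as discarding it. Aggregating values one attribute at a time therefore offers no way around these bounds.

### B. When Few Attributes Need Be Discarded

One might expect the problem to become easy when a few attributes cause all the singletons. Under stronger complexity assumptions it does not.

*Definition 3:* For a function $\Gamma$, the problem $\mathrm{GAP}(\Gamma)$ is to distinguish the following two cases for a database with binary attributes.

YES: Some $A$ with $|A|\ge(1-1/\log L)L$ has $s(A)=0$.

NO: Every $A$ with $|A|\ge\Gamma(L)$ has $s(A)\ge(1-1/\log L)D$.

*Theorem 2:* Fix $0<\varepsilon<1$, and suppose that $\mathrm{GAP}(\Gamma)$ can be solved in time polynomial in $DL$.

a) If $\Gamma(L)=2^{(\log L)^\varepsilon}$, then 3SAT can be solved in time $2^{(\log\nu)^{O(1)}}$.

b) If $\Gamma(L)=2^{(\log\log L)^{2+\varepsilon}}$, then 3SAT can be solved in time $2^{\nu^{o(1)}}$.

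*Proof:* We give a reduction for all large $\nu$ and any $\ell\ge\log^2\nu$. The implied constants in its description are absolute.

Put $\delta=1/(40\ell)$, $z=1$, and $Y=2^{d_0}$, where $d_0=\lceil C_0\log(2\ell/\delta)\rceil$. Let $q$ be the least power of 7 that satisfies (R1) and $q^\gamma\ge4\ell Y$. Then $Y$ and $q$ are $\ell^{O(1)}$. For (R5), use a single group, so that
$$g=1,\qquad\kappa=Yw\le2Yq^{1-\gamma}\le q/(2\ell).$$

Take $\ell^{O(1)}$ disjoint copies of the game of Fact 1, enough to ensure (R2) and $|E|\ge(4\ell/\delta)^{C_0}$. Then $|E|\le\nu^{O(\log\ell)}$. Put $k=\max\{8h,d\}$. This is $O(\log\nu\log\ell)$, and so is at most $\ell$ for large $\nu$. We have
$$d_0\le d\le k,\qquad \ell2^{-d_0/C_0}\le\delta/2,\qquad \ell2^{-d/C_0}\le\delta/4 .$$
Fact 3 therefore supplies both (R3) and (R4).

The database has $\ell\le\log L\le2\ell$ and $D=2^{d+q}$, and is built in time $2^{\ell^{O(1)}}$. If the formula is satisfiable, Lemma 1 gives at least $(1-\kappa/q)L\ge(1-1/\log L)L$ attributes with no singleton. If it is not, Lemma 5 shows that every set of at least
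$$2^kq=2^{O(\log\nu\log\ell)} \tag{5}$$
attributes leaves at most $20\delta D\le D/\log L$ nonsingletons.

For a), choose $\ell=\lceil(\log\nu)^{2/\varepsilon}\rceil$. For large $\nu$, the exponent in (5) is at most $\log^2\nu\le(\log L)^\varepsilon$.

For b), choose $\ell=\lceil2^{(\log\nu)^{1/(1+\varepsilon/2)}}\rceil=\nu^{o(1)}$. The exponent in (5) is $O((\log\ell)^{2+\varepsilon/2})$, which is at most $(\log\log L)^{2+\varepsilon}$ for large $\nu$. □

*Discussion:* In a YES instance one can easily find $\lfloor\frac12\log L\rfloor$ attributes with no singleton. Split the attributes into disjoint sets of that size and test each. There are more than $L/\log L$ such sets, so one avoids every discarded attribute. Thus about $2^{\log\log L}$ attributes can be found efficiently. By part b), finding $2^{(\log\log L)^{2+\varepsilon}}$ of them would give a subexponential algorithm for 3SAT.

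## V. Consequences for Detection Effectiveness

The singleton count is only a proxy for accuracy. We now show that the hardness persists when symmetric error itself is the objective and any number of attributes may be kept.

*Definition 4:* A *detection instance* consists of a binary database $DB$ and a sample size $Q\le D$. The normal process draws a transaction uniformly from $DB$. The misuse process draws a normal transaction and flips each attribute independently with probability $p=1/\lceil\sqrt L\rceil$. The *training sample* consists of $Q$ independent normal transactions.

*Definition 5:* Let $\mathrm{ct}_A(x)$ be the number of training transactions that agree with $x$ on $A$. A *projected frequency detector* is given by a set $A$ and a function $\chi:\{0,\dots,Q\}\to\{0,1\}$. It flags $x$ when $\chi(\mathrm{ct}_A(x))=1$.

This class contains the frequentist detector of [9] with the uniform misuse surrogate, for every projection and every threshold. For comparison, error $\min\{\lambda,1-\lambda\}$ can be attained without looking at the transaction.

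*Theorem 3:* Fix $0<\lambda<1$ and $0<\varepsilon<\frac12\min\{\lambda,1-\lambda\}$. Among detection instances for which the bound (1) is at most $\varepsilon$, it is NP-hard to distinguish the following two cases.

YES: For some $A$, the detector that flags $x$ exactly when $\mathrm{ct}_A(x)=0$ has symmetric error at most $\varepsilon$, in expectation over the training sample.

NO: For every outcome of the training sample, every projected frequency detector has symmetric error at least $(1-\varepsilon)\min\{\lambda,1-\lambda\}$.

*Proof:* Apply the reduction of Theorem 1 with $\varepsilon'=\varepsilon/4<1/16$, and put $Q=\lceil D^{1-c/2}\rceil$. Recall that $\nu\le D\le L^{\varepsilon'}$.

Since $p\le1/2$, a misuse transaction takes any prescribed values on a set $A$ with probability at most $(1-p)^{|A|}$. Only transactions of $DB$ contribute to (1), so that sum is at most $D(1-p)^L=o(1)$.

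In the YES case, take the set $A$ from Theorem 1. A normal transaction is flagged with probability at most
$$(1-D^{c-1})^Q\le\exp(-D^{c/2})=o(1).$$
A misuse transaction escapes with probability at most $Q(1-p)^{L^{1-\varepsilon'}}=o(1)$.

In the NO case, fix the sample, $A$, and $\chi$. Draw a normal transaction $x$, and obtain a misuse transaction $x'$ by flipping its attributes as in Definition 4. We claim that $\mathrm{ct}_A(x)=\mathrm{ct}_A(x')$ with probability at least $1-\varepsilon$.

If $|A|<L^{\varepsilon'}$, then $x$ and $x'$ differ on $A$ with probability at most $pL^{\varepsilon'}=o(1)$.

Otherwise $s(A)\ge(1-\varepsilon')D$. A singleton has positive count only if it was itself sampled, so
$$\Pr\{\mathrm{ct}_A(x)>0\}\le\varepsilon'+Q/D=\varepsilon'+o(1).$$
Suppose that $\mathrm{ct}_A(x)=0$. Each training transaction differs from $x$ on some attribute of $A$, and can match $x'$ only if that attribute is flipped. Hence $\mathrm{ct}_A(x')>0$ with probability at most $Qp=o(1)$. This proves the claim.

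Whenever the two counts are equal, the detector misclassifies exactly one of $x$ and $x'$. Its false alarm and miss probabilities therefore sum to at least $1-\varepsilon$, which gives the stated bound. □

*Discussion:* On these instances, the proof shows that any $A$ for which some detector beats the NO bound has $|A|\ge L^{\varepsilon'}$ and $s(A)<(1-\varepsilon')D$. Both conditions can be checked in polynomial time. So unless P = NP, such a set cannot always be found in polynomial time, even with full knowledge of both processes and the promise that a nearly perfect projection exists. The theorem makes no claim about detectors outside Definition 5.

## VI. Conclusion

We have strengthened the NP-completeness of singleton reduction to an NP-hard gap that is optimal up to $\varepsilon$ in both the number of attributes kept and the number of singletons left. The gap holds for binary attributes. Unless NP has quasi-polynomial algorithms, hardness persists when discarding a vanishing fraction of the attributes would remove every singleton. Under a bit-flipping misuse model, it extends to the error of projected frequency detectors.

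These are worst-case results, so guarantees for projection heuristics must rest on assumptions about the audit trail. Two questions remain open here. One is whether the NO case of Theorem 1 can be sharpened from $\varepsilon D$ to $D^{1-\Omega(1)}$ nonsingletons. The other is whether its YES case can retain a constant fraction of the attributes under the assumption P ≠ NP alone.
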